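# Learning in Approximate MDPs, without Latent States

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a partially observed world usually compresses its history into a finite state and treats that state as Markov. Filter stability often justifies this only on average over histories, and existing learning guarantees multiply such an average error by a power of the number of states. Golowich, Moitra and Rohatgi avoided this loss for observable POMDPs by exploring the latent states, and asked for a general model of approximate MDPs that covers their setting. We give such a model, together with an algorithm that uses only linear and dynamic programming.

Suppose that, $L$ steps after any history and under any policy, the environment agrees with some unknown MDP up to expected one-step error $\epsilon$. Our regret over $T$ steps is then $35(B+L)\epsilon T+o(T)$, where $B$ bounds the span of the optimal values. The coefficient of $\epsilon$ does not involve the number of states, and we need no latent structure, coverage or resets. In particular, over fixed alphabets, every environment of bounded span whose memory fades exponentially in this sense is learnable in polynomial time. Our lower-order term is exponential in $L$, which we show is unavoidable.

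## 1 Introduction

A reinforcement learning agent rarely sees the state of the world. The usual remedy is to summarize the history by a finite *agent state*, such as a window of the last $L$ actions and observations, and to run an algorithm designed for Markov decision processes (MDPs). Filter stability explains why this can work. Many partially observable MDPs (POMDPs) forget their distant past, so they are close to an MDP on windows [KY22, GMR22a]. If that MDP is known, planning in it gives a near-optimal policy.

Learning is harder. When the approximation error is at most $\epsilon$ after *every* history, optimistic algorithms lose only $O(\epsilon)$ times a horizon parameter [OMR14, DVZ22]. But forgetting often holds only *in expectation*, since unlucky observations can mislead the filter. For errors that are small on average, known guarantees carry a factor polynomial in the number $Z$ of agent states [WYDW21, LY23]. With $A$ actions and $O$ observations there are $(AO)^L$ windows, and this count typically grows faster than the error decays. Trying all $A^Z$ policies avoids the factor, at a cost doubly exponential in $L$.

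A small example shows where the factor comes from. The first action selects one of $n$ hidden rooms, and only room 1 pays a reward. A sensor names the room correctly, except that with probability $\epsilon$ it says "room 1". Choosing a room uniformly explores perfectly. Yet only about a $1/(1+n\epsilon)$ fraction of the visits labelled "room 1" are genuine, so the empirical MDP is wrong at the one state that matters.

Golowich, Moitra and Rohatgi [GMR22b] overcame this problem for *observable* POMDPs and obtained a quasipolynomial-time algorithm with no oracles. They use observability twice: to obtain forgetting, and to explore the finitely many latent states through barycentric spanners. They also show that results on corrupted MDPs are vacuous in their setting, and they leave open the problem of finding a general model of approximate MDPs that does better. *Does forgetting alone make learning efficient, even if there is no small latent state space?*

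We show that it does, provided that the process forgets from every starting point. Write $z(x)$ for the agent state after history $x$, and $P(\cdot\mid x,a)$ for the law of the next observation.

**Assumption 1.1 (Recovery).** Let $L\ge1$ and $\epsilon\ge0$. There is a model $M(o\mid z,a)$ with the following property. Start from any feasible history and follow any policy. If $x'$ is the history $L$ steps later and $a$ is the next action, then
$$\mathbb E\,\mathrm{TV}\big(P(\cdot\mid x',a),\,M(\cdot\mid z(x'),a)\big)\le\epsilon .$$

The model is unknown, and after particular histories it may be completely wrong. Consider a POMDP on any state space in which, from every true prior and under every policy, the filter started from a fixed reference prior is $\epsilon$-accurate in expectation after $L$ steps. Such a POMDP satisfies Assumption 1.1 with windows as agent states.

**Overview of results.** Our algorithm, `CrossCheck`, learns under Assumption 1.1 from a single trajectory (Theorem 3.1). Its long-run loss per step is at most $35(B+L)\epsilon$. For comparison, the standard simulation argument gives $2(B+1)\epsilon$ to a planner who is handed a model $M$ of span $B$. So when $L=O(B)$, as in episodic problems, learning matches planning up to a constant factor.

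We derive three consequences:

- a single polynomial-time agent that adapts to an unknown rate of forgetting;
- a PAC guarantee for episodic problems;
- the main theorem of [GMR22b], extended to adversarially perturbed dynamics.

The main idea is to estimate the dynamics at each agent state in two ways. The *direct* estimate averages over visits to the state, and can be contaminated as in the example. The *indirect* estimate is fitted to what is seen from all states $L$ steps upstream at once. Recovery holds after every history, so even contaminated visits give valid information about what lies downstream. We use the disagreement between the two estimates as an exploration bonus.

## 2 Preliminaries

Throughout, $C$ denotes an absolute constant that may change from line to line.

### 2.1 Environments and agent states

The action set $\mathcal A$ and observation set $\mathcal O$ have sizes $A$ and $O\ge2$. A *history* is a finite sequence of action-observation pairs. An *environment* is any kernel $P(o\mid x,a)$. This covers hidden states of any kind, as well as adaptive adversaries. A history is *feasible* if each of its observations has positive probability given what precedes it.

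The agent state lies in a set $\mathcal Z$ of size $Z$. It has a known initial value and a known update rule $z(xao)=f(z(x),a,o)$. The reward is a known function $r(z,a,o)\in[0,1]$. An unknown but observed reward is handled by appending to the observation a random bit with that mean. A *model* $M(o\mid z,a)$, together with $f$ and $r$, defines an MDP on $\mathcal Z$.

### 2.2 Policies, value functions

Policies may be randomized and history-dependent. Let $V_n(x)$ be the largest expected reward over the $n$ steps after $x$. The regret of an agent is
$$\mathrm{Reg}_T=V_T(\emptyset)-\mathbb E\sum_{t\le T}r_t .$$

The environment has *span at most $B$* if $V_n(x)-V_n(x')\le B$ for all $n$ and all feasible $x,x'$. This condition excludes irreversible mistakes. The span of a model is defined in the same way, over all pairs of agent states.

An environment is *episodic* with horizon $H$ if it and the agent state restart afresh every $H$ steps. Its span is then at most $2H$. To see this, let $H\rho$ be the optimal value of one episode. Any $n$ consecutive steps consist of whole episodes and fewer than $2H$ other steps, so $V_n(x)-n\rho\in[-2H\rho,\,2H(1-\rho)]$.

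### 2.3 Blocks

A *block* is an element $w$ of $\mathcal W=(\mathcal A\times\mathcal O)^L$. Put $W=|\mathcal W|$. Let $zw$ be the agent state reached from $z$ by reading $w$, and let $R^z(w)\in[0,L]$ be the reward collected on the way. For a function $\phi$ of states or histories, write $\phi^z(w)=\phi(zw)$ or $\phi^x(w)=\phi(xw)$. Products of vectors in $\mathbb R^{\mathcal W}$ are pointwise.

We use the sequence form [vS96]. Let $P_x(w)$ be the product of the probabilities of the observations in $w$, starting from $x$. Define $M_z(w)$ similarly. These vectors lie in a polytope $\mathcal K$. It consists of the vectors $k\in\mathbb R^{\mathcal W}$ that extend to nonnegative values on prefixes $p$ of blocks, with $k(\emptyset)=1$ and $\sum_o k(pao)=k(p)$ for all $p,a$.

For an $L$-step policy $\sigma$, let $\sigma(w)$ be the product of the probabilities of the actions in $w$. Then $\sigma k$ is a distribution for every $k\in\mathcal K$. Define
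$$\mathrm{opt}(y)=\max_\sigma\sum_w\sigma(w)y(w),\qquad \|y\|=\tfrac12\,\mathrm{opt}(|y|).$$

The function $\mathrm{opt}$ is computed by backward induction. It is monotone, subadditive and positively homogeneous. The function $\|\cdot\|$ is a norm, and $\|y\|\le\frac12\sum_w|y(w)|$. For $k,k'\in\mathcal K$ we have $\|k-k'\|=\max_\sigma\mathrm{TV}(\sigma k,\sigma k')\le1$. Hence, for every $\sigma$ and every $\phi:\mathcal W\to[0,c]$,
$$\Big|\sum_w\sigma(w)(k-k')(w)\phi(w)\Big|\le c\|k-k'\|,\qquad |\mathrm{opt}(k\phi)-\mathrm{opt}(k'\phi)|\le c\|k-k'\|.\tag{1}$$

### 2.4 Belief contraction

A POMDP with $S$ states is *$\gamma$-observable* if each of its observation matrices $\mathbb O$ satisfies $\|\mathbb O\mu-\mathbb O\mu'\|_1\ge\gamma\|\mu-\mu'\|_1$ for all state distributions $\mu,\mu'$. We use the following result only for Corollary 3.4.

**Theorem 2.1 ([GMR22a, Theorems 4.1 and 4.7], as restated in [GMR22b]).** Let $\epsilon_0\in(0,1/2)$ and $L\ge C\min\{\gamma^{-4}\log(S/\epsilon_0),\ \gamma^{-2}\log^2(S/\epsilon_0)\}$. At any step of a $\gamma$-observable POMDP, draw the state from any distribution $\mu$ and follow any policy for $L$ steps. The posteriors computed from $\mu$ and from the uniform prior are then at expected $\ell_1$ distance at most $\epsilon_0$.

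## 3 Main result: learning approximate MDPs without amplifying the error

**Theorem 3.1.** Suppose that $P$ satisfies Assumption 1.1 with model $M$, and that $P$ or $M$ has span at most $B$. Then `CrossCheck` (Algorithm 2), given $L,B,T$ but not $\epsilon$, runs in time $\mathrm{poly}(Z,(AO)^L,B,T)$ and satisfies
$$\mathrm{Reg}_T\le 35(B+L)\,\epsilon T+C(B+L)(AO)^{2L}(Z\iota)^{1/3}\,T^{2/3},\qquad \iota=\ln(8ZW^2T^2).$$

The first consequence requires no knowledge of the environment. Suppose that the reward depends only on $(a,o)$. Let $\epsilon_L$ be the infimum of the $\epsilon$ for which Assumption 1.1 holds when the agent state is the window of the last $L$ pairs.

**Corollary 3.2.** There is an agent that is given only $\mathcal A,\mathcal O,r,T$, runs in time $\mathrm{poly}(A,O,T)$, and has the following guarantee. For every $B$, every environment of span at most $B$, and every $L\ge1$,
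$$\mathrm{Reg}_T\le70(B+L)\,\epsilon_LT+(B+L)(AO)^{3L}\,T^{4/5}\,\mathrm{polylog}(T).$$

If $\epsilon_L$ decays exponentially and the alphabets are fixed, the average regret falls below $\alpha$ after $\mathrm{poly}(B,1/\alpha)$ steps, however large the hidden state space is.

**Corollary 3.3.** Suppose that an episodic environment satisfies Assumption 1.1 with $L\le H$. With probability $1-\beta$, a $(210H^2\epsilon+\alpha)$-suboptimal policy can be found using time and samples $\mathrm{poly}(Z,(AO)^L,H,1/\alpha,\log(1/\beta))$.

Call an episodic environment a *$\nu$-perturbation* of a POMDP if it has the same initial state distribution and the following holds at each step. Given the action and the whole past, including hidden variables, the law of the next state and observation is within total variation $\nu$ of the POMDP's.

**Corollary 3.4.** Let $\alpha\in(0,1/2)$ and $L_0=C\min\{\gamma^{-4}\log(SH/\alpha),\ \gamma^{-2}\log^2(SH/\alpha)\}$. In any $\nu$-perturbation of a $\gamma$-observable POMDP, a $C(H^2L_0\nu+\alpha)$-suboptimal policy can be found with probability $1-\beta$, using time and samples $(AO)^{CL_0}\mathrm{polylog}(1/\beta)$.

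The case $\nu=0$ recovers the main theorem of [GMR22b]. For $\nu>0$, the perturbation is amplified only polylogarithmically in $S$.

Finally, the exponential dependence on $L$ is necessary, even when $Z$ is subexponential in $L$.

**Theorem 3.5.** Let $d\ge1$ and $A\ge18$, and let $n$ be a positive multiple of 6. There is a family of episodic environments with horizon $H=dn+1$, three observations, and a common agent state with $Z\le2H(nA)^d$, such that the following hold.

1. Each member satisfies Assumption 1.1 with $L=H$ and $\epsilon=2^{-d}$.
2. For $K\le\frac14(A/17)^{(L-1)/6}$, every agent has regret at least $K/4$ over $K$ episodes on some member.

Taking $d=n$ and $A=18$ rules out every bound of the form
$$\mathrm{poly}(B,L,\log Z)\,\epsilon T+\mathrm{poly}(B,Z)\,2^{o(L)}\,T^{1-\Omega(1)}.$$
When $L=H$, Assumption 1.1 says only that the expected error is small under every policy run from the start of an episode. That weaker property therefore does not suffice by itself.

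## 4 Algorithm description

The algorithm plays $N=\lfloor T/L\rfloor$ blocks and acts arbitrarily in the remaining steps. Let $x_i$ be the history before block $i$, let $z_i=z(x_i)$, and let $w_i$ be the block itself. The parameters are
$$D=B+L,\qquad \eta=(W^6Z\iota/N)^{1/3},\qquad \xi(n)=4W^3\sqrt{\iota/(\eta n)}.$$
If $N\le W^6Z\iota$, Theorem 3.1 follows from $\mathrm{Reg}_T\le T$. We therefore assume $\eta<1$. Rounding $\eta$ and $\xi(n)$ up to powers of two makes them rational and affects only $C$.

### 4.1 Two estimates of the dynamics

Before block $i$, the agent draws a coin $c_i\sim\mathrm{Bernoulli}(\eta)$. If $c_i=1$, it plays uniformly random actions throughout blocks $i$ and $i+1$.

A *visit* to $z$ is an index $i$ with $z_i=z$. For $j\ge0$, *batch* $j$ of $z$ consists of its visits numbered $2^j,\dots,2^{j+1}-1$. A batch is *available* at block $i$ if it is complete and all its indices are at most $i-2$.

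Let $I_z$ be the latest available batch of $z$, and put $\xi_z=\xi(|I_z|)$. Call $z$ *known* if $I_z$ exists and $\xi_z\le1$. For known $z$, define
$$\hat v_z(w)=\frac{A^{L}}{\eta|I_z|}\sum_{i\in I_z}c_i\mathbf 1[w_i=w],\qquad \hat u_z(w,w')=\frac{A^{2L}}{\eta|I_z|}\sum_{i\in I_z}c_i\mathbf 1[w_i=w,\ w_{i+1}=w'].$$
The vector $\hat v_z$ is the direct estimate at $z$.

For a candidate $m=(m_z)_{z\in\mathcal Z}\in\mathcal K^{\mathcal Z}$, measure how badly it predicts the *second* block after $z$:
$$\hat F_z(m)=\mathrm{opt}\Big(w\mapsto\big\|\hat u_z(w,\cdot)-\hat v_z(w)\,m_{zw}\big\|\Big).$$
The indirect estimate is
$$m\in\operatorname*{arg\,min}_{m'\in\mathcal K^{\mathcal Z}}\ \max_{z\text{ known}}\ \big(\hat F_z(m')-\xi_z\big).\tag{2}$$
If no state is known, $m$ is arbitrary. The maximum in (2) gives every known state its own constraint, so frequently visited states cannot outvote the others.

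Problem (2) is a linear program of size $\mathrm{poly}(Z,W)$. Indeed, $\mathrm{opt}(y)\le t$ holds exactly when there are values $t(p)$ on prefixes with $t(w)\ge y(w)$ for all blocks $w$, with $t(p)\ge\sum_ot(pao)$ for all $p,a$, and with $t(\emptyset)\le t$. Monotonicity allows these descriptions to be nested.

### 4.2 Exploration via disagreement

Define the bonus and the optimistic Bellman operator by
$$\tau(z)=\begin{cases}\|\hat v_z-m_z\|+3\xi_z&\text{if }z\text{ is known},\\1&\text{otherwise},\end{cases}\qquad (\mathcal Th)(z)=D\tau(z)+\mathrm{opt}\big(m_z(R^z+h^z)\big).\tag{3}$$

The planner looks for the largest reward rate that a bounded potential $h$ can certify.

> **Algorithm 1: `SpanPlan`$(m,\tau)$**
>
> 1. For each $\lambda\in\{0,\eta,2\eta,\dots\}\cap[0,L]$:
>    - Set $h\equiv2D$.
>    - While $h\ge0$ everywhere and some $z$ has $(\mathcal Th)(z)<h(z)+\lambda-\eta$, decrease $h(z)$ by $\eta$.
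>    - Accept $\lambda$ if the final $h$ is nonnegative.
> 2. Return the final $h$ for the largest accepted $\lambda$. For each $z$, also return a policy $\sigma_z$ attaining the maximum in $(\mathcal Th)(z)$.

The value $\lambda=0$ is always accepted, so the output is well defined and takes values in $[0,2D]$. Each loop makes at most $Z(2D/\eta+1)$ updates.

### 4.3 The full algorithm

> **Algorithm 2: `CrossCheck`$(L,B,T)$**
>
> Set $c_0=0$. For $i=1,\dots,N$:
>
> 1. If $i=1$ or a new batch has become available, compute $m$ by (2) and $\tau$ by (3), and call `SpanPlan`$(m,\tau)$.
> 2. Draw $c_i\sim\mathrm{Bernoulli}(\eta)$.
> 3. If $c_i=1$ or $c_{i-1}=1$, play $L$ uniformly random actions. Otherwise follow $\sigma_{z_i}$ for $L$ steps.

The running time stated in Theorem 3.1 follows from this description.

## 5 Proof outline

The analysis uses the quantities
$$\bar\epsilon=L\epsilon,\qquad \delta(x)=\|P_x-M_{z(x)}\|,\qquad e(z)=\|m_z-M_z\|.$$
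Neither $\delta$ nor $e$ need be small pointwise. The proof has three steps.

**(A)** Start from the visits in the batch of any known state and follow any policy. One block later, $e$ is $O(\bar\epsilon)$ on average, up to sampling error (Lemma 7.2). This is true even if all those visits were atypical.

**(B)** Where the two estimates agree, the same holds when the next block is drawn from $m$. Where they disagree, the bonus pays for the difference. We can therefore charge the error at each state to the preceding block, which gives optimism (Lemma 8.1).

**(C)** Along the agent's own trajectory, both estimates have average error $O(\bar\epsilon)$ (Lemma 9.1). So the agent collects little bonus and earns nearly what the planner predicts.

### 5.1 Organization of the proof

Section 6 restates the hypotheses in terms of blocks. Sections 7, 8 and 9 carry out steps (A), (B) and (C). Section 10 proves the corollaries, and Section 11 proves the lower bound.

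## 6 Additional preliminaries

**Lemma 6.1.** For every feasible $x$, $\ \mathrm{opt}(P_x\delta^x)\le\bar\epsilon$.

*Proof.* Start from $x$ and follow a policy attaining $\mathrm{opt}(P_x\delta^x)$. After seeing $w$, follow a policy attaining the maximum in $\delta(xw)$. By stepwise maximal coupling, $\delta(xw)$ is at most the expected sum, under $P$, of the one-step total variation errors of $M$ during this second block. For the $j$-th error, condition on the history $j-1$ steps after $x$. Assumption 1.1 then bounds its expectation by $\epsilon$. Summing over $j\le L$ proves the claim. ∎

The next lemma constructs a potential on agent states. It applies even when only $P$ has small span.

**Lemma 6.2.** There are $\rho\in[0,1]$ and $b:\mathcal Z\to[0,B]$ such that:

1. $V_T(\emptyset)\le T\rho+D\epsilon T+2DL$.
2. For every feasible $x$, with $z=z(x)$,
$$\mathrm{opt}\big(M_z(R^z+b^z)\big)\ge L\rho+b(z)-D\big(\delta(x)+\bar\epsilon\big).$$

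*Proof.* **Case 1: $P$ has span at most $B$.** Over feasible $x$, the sequence $\sup_xV_n(x)$ is subadditive and $\inf_xV_n(x)$ is superadditive. They differ by at most $B$. By Fekete's lemma they have a common growth rate $\rho$, and $n\rho$ lies between them. Thus $|V_n(x)-n\rho|\le B$, which gives item 1.

Let $g(x)=\limsup_n(V_n(x)-n\rho)$, shifted by a constant so that it takes values in $[0,B]$. Take upper limits in $V_{n+L}(x)=\mathrm{opt}(P_x(R^z+V_n^x))$, where infeasible extensions have weight zero. This gives
$$L\rho+g(x)\le\mathrm{opt}\big(P_x(R^z+g^x)\big).\tag{4}$$

Define
$$b_0(z)=\sup\{g(x)-D\delta(x):x\text{ feasible},\ z(x)=z\},\qquad b=\max(b_0,0).$$
Whenever $P_x(w)>0$, we have $b(zw)\ge g(xw)-D\delta(xw)$. So (4) and Lemma 6.1 give
$$\mathrm{opt}(P_x(R^z+b^z))\ge L\rho+g(x)-D\bar\epsilon.$$
Since $R^z+b^z\in[0,D]$, inequality (1) yields
$$\mathrm{opt}\big(M_z(R^z+b^z)\big)\ge L\rho-D\bar\epsilon+g(x)-D\delta(x).$$

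The left side depends only on $z$, so we may replace $g(x)-D\delta(x)$ by its supremum $b_0(z)$. Finally, $b_0(z)\ge-D\delta(x)$ implies $b_0(z)\ge b(z)-D\delta(x)$. This proves item 2.

**Case 2: $M$ has span at most $B$.** Apply the construction of $\rho$ and $g$ to the optimal values $U_n(z)$ of $M$, and put $b=g$. The analogue of (4) gives item 2.

For item 1, run any policy in $P$. Track the reward collected through step $t$ plus the value of $U_{T-t}$ at the current state. In conditional expectation, each step increases this quantity by at most $B+1$ times the one-step error of $M$. After the first $L$ steps that error has mean at most $\epsilon$. Hence $V_T(\emptyset)\le T\rho+B+(B+1)(L+\epsilon T)$. ∎

## 7 Accuracy of the two estimates

For known $z$, the estimators target
$$v_z(w)=\frac1{|I_z|}\sum_{i\in I_z}P_{x_i}(w),\qquad u_z(w,w')=\frac1{|I_z|}\sum_{i\in I_z}P_{x_i}(w)P_{x_iw}(w').$$
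By convexity, $v_z\in\mathcal K$. Define $F_z$ like $\hat F_z$, with $u_z,v_z$ in place of $\hat u_z,\hat v_z$.

Let $\mathcal F_i$ be the $\sigma$-algebra generated by $x_i$ and $c_1,\dots,c_{i-1}$. Let $\mathcal E_i\in\mathcal F_i$ be the event that, at block $i$, every known $z$ satisfies
$$\|\hat v_z-v_z\|\le\xi_z\quad\text{and}\quad|\hat F_z(m')-F_z(m')|\le\xi_z\ \text{ for all }m'\in\mathcal K^{\mathcal Z}.\tag{5}$$

**Lemma 7.1.** With probability at least $1-1/N$, all the events $\mathcal E_i$ hold.

*Proof.* Fix a state, a batch number $j$ for which $n=2^j$ satisfies $\xi(n)\le1$, and blocks $w,w'$. Let $I$ be that batch, which may be incomplete. The event $\{i\in I\}$ lies in $\mathcal F_i$. For $i<N$, put
$$X_i=\mathbf 1[i\in I]\Big(\eta^{-1}A^{2L}c_i\mathbf 1[w_i=w,\ w_{i+1}=w']-P_{x_i}(w)P_{x_iw}(w')\Big).$$
When $c_i=1$, both blocks use uniform actions, so $\mathbb E[X_i\mid\mathcal F_i]=0$. The variable $X_i$ is $\mathcal F_{i+2}$-measurable. With $\kappa=W^2/\eta$, we have $|X_i|\le\kappa$ and $\mathbb E[X_i^2\mid\mathcal F_i]\le\kappa\mathbf 1[i\in I]$.

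The even and the odd terms therefore form two martingale difference sequences, each with total conditional variance at most $\kappa n$. By Freedman's inequality [Fre75], each sum exceeds $t$ in absolute value with probability at most
$$2\exp\Big(-\frac{t^2}{2\kappa n+2\kappa t/3}\Big).$$
Take $t=2\sqrt{\kappa n\iota}=n\xi(n)/(2W^2)\le n$. The probability is then at most $2e^{-\iota}$.

The same argument applies to the entries of $\hat v$. There are at most $ZN$ batches, $2W^2$ entries per batch, and two parities. So, except with probability $8ZNW^2e^{-\iota}\le1/N$, every entry that the algorithm uses is accurate to within $\xi_z/W^2$. The entries of $m'$ lie in $[0,1]$, so summing these errors gives (5). ∎

**Lemma 7.2.** On $\mathcal E_i$, every known $z$ satisfies $\mathrm{opt}(v_ze^z)\le2\bar\epsilon+2\xi_z$.

*Proof.* By the triangle inequality and Lemma 6.1,
$$F_z(M)\le\frac1{|I_z|}\sum_{i'\in I_z}\mathrm{opt}\big(P_{x_{i'}}\delta^{x_{i'}}\big)\le\bar\epsilon .$$
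By (5), the objective in (2) is at most $\bar\epsilon$ at $M$, and hence also at $m$. Applying (5) again gives $F_z(m)\le\bar\epsilon+2\xi_z$. For each $w$,
$$v_z(w)\,e(zw)\le\|u_z(w,\cdot)-v_z(w)m_{zw}\|+\|u_z(w,\cdot)-v_z(w)M_{zw}\|.$$
Applying $\mathrm{opt}$ gives $\mathrm{opt}(v_ze^z)\le F_z(m)+F_z(M)$. ∎

## 8 One-sided comparison: the planner is optimistic

The potential $b$ may badly violate the Bellman inequality for $m$ at some states. We repair it by subtracting the violation.

**Lemma 8.1.** On $\mathcal E_i$, there is $h^\circ:\mathcal Z\to[0,2D]$ with $\mathcal Th^\circ\ge h^\circ+L\rho-4D\bar\epsilon$.

*Proof.* Define the violation
$$q(z)=\max\big\{0,\ L\rho+b(z)-\mathrm{opt}\big(m_z(R^z+b^z)\big)\big\}\in[0,D].$$
Lemma 6.2 and (1) show that, for every feasible $x$,
$$q(z(x))\le D\big(\delta(x)+\bar\epsilon+e(z(x))\big).\tag{6}$$

Let $z$ be known. Apply (6) to each feasible history $x_{i'}w$ with $i'\in I_z$. This gives the pointwise bound
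$$v_zq^z\le\frac D{|I_z|}\sum_{i'\in I_z}P_{x_{i'}}\delta^{x_{i'}}+D\bar\epsilon\,v_z+D\,v_ze^z .$$
By Lemmas 6.1 and 7.2, $\mathrm{opt}(v_zq^z)\le D(4\bar\epsilon+2\xi_z)$. Now (1) and (5) give
$$\mathrm{opt}(m_zq^z)\le D\|m_z-v_z\|+D(4\bar\epsilon+2\xi_z)\le D\tau(z)+4D\bar\epsilon.\tag{7}$$
The final bound in (7) also holds when $z$ is not known, since then $\tau(z)=1$.

Set $h^\circ=b+D-q$, which takes values in $[0,2D]$. Using subadditivity, the definition of $q$, and (7),
$$\begin{aligned}(\mathcal Th^\circ)(z)&\ge D\tau(z)+\mathrm{opt}\big(m_z(R^z+b^z)\big)+D-\mathrm{opt}(m_zq^z)\\&\ge L\rho+b(z)-q(z)+D-4D\bar\epsilon.\qquad∎\end{aligned}$$

**Lemma 8.2.** On $\mathcal E_i$, the output of `SpanPlan` satisfies $\mathcal Th\ge h+L\rho-4D\bar\epsilon-2\eta$.

*Proof.* Consider a grid value $\lambda\le L\rho-4D\bar\epsilon$. We claim that its loop maintains $h\ge h^\circ$. This holds initially. When $h(z)$ is decreased, monotonicity of $\mathcal T$ gives
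$$h(z)-\eta>(\mathcal Th)(z)-\lambda\ge(\mathcal Th^\circ)(z)-\lambda\ge h^\circ(z).$$
So $\lambda$ is accepted. Since $0$ is always accepted, the largest accepted $\lambda$ is at least $L\rho-4D\bar\epsilon-\eta$. Its loop ends with $\mathcal Th\ge h+\lambda-\eta$. ∎

## 9 Analysis of `CrossCheck` (Algorithm 2)

Let $h_i$ and $e_i$ be the functions $h$ and $e$ in force during block $i$. Define three further quantities:

- $\delta_i=\delta(x_i)$.
- $s_i=\|v_{z_i}-M_{z_i}\|$ if $z_i$ is known, and $s_i=0$ otherwise.
- $\zeta_i=\xi_{z_i}$ if $z_i$ is known and $\mathcal E_i$ holds, in which case we call block $i$ *good*. Otherwise $\zeta_i=1$.

The number of calls to the planner is at most $J=1+Z\log_2(N+1)\le3Z\iota$. Since $\eta N\ge\eta^3N=W^6Z\iota$, each of $1$, $L$ and $J$ is at most $3\eta N$.

**Lemma 9.1.** We have $\mathbb E\sum_i\zeta_i\le17\eta N$, and
$$\mathbb E\sum_i\delta_i\le N\bar\epsilon+1,\qquad \mathbb E\sum_is_i\le3N\bar\epsilon+3,\qquad \mathbb E\sum_ie_i(z_i)\le6N\bar\epsilon+C\eta N.$$

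*Proof.* Given $\mathcal F_i$, the agent follows some $L$-step policy during block $i$. Lemma 6.1 therefore gives $\mathbb E[\delta_{i+1}\mid\mathcal F_i]\le\bar\epsilon$. This proves the bound on $\delta_i$.

Suppose that block $i$ is the $\ell$-th visit to $z$. Either $\ell-1$ or $\ell-2$ visits have index at most $i-2$. So if $I_z$ is batch $j$, then $2^{j+1}\le\ell\le2^{j+2}$. If no batch is available, then $\ell\le2$.

It follows that a batch $I$ of $z$ is in force for at most $3|I|$ visits to $z$. At each of them, $s_i$ is at most the average of $\delta_{i'}$ over $i'\in I$. The batches are disjoint, so $\sum_is_i\le3\sum_i\delta_i$.

It also follows that $|I_z|\ge\ell/4$ whenever $I_z$ exists. On $\mathcal E_i$ we thus have $\zeta_i\le8W^3\sqrt{\iota/(\eta\ell)}$, whether or not $z$ is known. Summing over visits and states, and using Lemma 7.1,
$$\mathbb E\sum_i\zeta_i\le16W^3\sqrt{\iota ZN/\eta}+1\le17\eta N.$$

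Finally, for a good block, (1) and Lemma 7.2 give
$$\begin{aligned}\mathbb E[e_i(z_{i+1})\mid\mathcal F_i]\le\mathrm{opt}\big(P_{x_i}e_i^{z_i}\big)&\le\|P_{x_i}-v_{z_i}\|+2\bar\epsilon+2\zeta_i\\&\le\delta_i+s_i+2\bar\epsilon+2\zeta_i.\end{aligned}$$
For other blocks the final bound is trivial. The functions $e_{i+1}$ and $e_i$ coincide unless the algorithm replans. Hence
$$\mathbb E\sum_ie_i(z_i)\le J+\mathbb E\sum_i(\delta_i+s_i+2\bar\epsilon+2\zeta_i),$$
and the last claim follows from the other three. ∎

*Proof of Theorem 3.1.* Let $R_i$ be the reward in block $i$. Let $p_i$ be the probability, given $\mathcal F_i$, that this block uses random actions. Then $\mathbb Ep_i\le2\eta$.

Consider a good block and put $z=z_i$. The function $R^z+h_i^z$ takes values in $[0,3D]$, and $\|P_{x_i}-m_z\|\le\delta_i+e_i(z)$. By (1) and the choice of $\sigma_z$,
$$\mathbb E[R_i+h_i(z_{i+1})\mid\mathcal F_i]\ge(\mathcal Th_i)(z)-D\tau(z)-3D\big(\delta_i+e_i(z)+p_i\big).$$
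By (5), $\tau(z)\le s_i+e_i(z)+4\zeta_i$. Lemma 8.2 now gives
$$\begin{aligned}&\mathbb E[R_i+h_i(z_{i+1})-h_i(z_i)\mid\mathcal F_i]\\&\qquad\ge L\rho-D\big(4\bar\epsilon+3\delta_i+s_i+4e_i(z_i)+4\zeta_i+3p_i+2\eta\big).\end{aligned}\tag{8}$$
This also holds for a block that is not good. There the left side is at least $-2D$, and the right side is at most $L-4D$.

Sum (8) over $i$. The potential terms telescope between calls to the planner, so they total at most $2DJ$. By Lemma 9.1,
$$\mathbb E\sum_iR_i\ge NL\rho-(4+3+3+24)\,DN\bar\epsilon-CD\eta N.$$
We have $N\bar\epsilon\le\epsilon T$ and $T-NL<L$. Item 1 of Lemma 6.2 therefore yields
$$\mathrm{Reg}_T\le35D\epsilon T+CD\eta N.$$
Since $\eta N\le W^2(Z\iota)^{1/3}T^{2/3}$, the theorem follows. ∎

## 10 Proofs of the corollaries

*Proof of Corollary 3.2.* Cut time into $n=\lfloor T/\ell\rfloor$ segments of length $\ell=\lceil T^{3/5}\rceil$. Create a bandit arm for each pair $(L',B')$ such that $(AO)^{L'}\le T$ and $B'\in[1,2T]$ is a power of two. Pulling that arm runs a fresh copy of `CrossCheck`$(L',B',\ell)$ for one segment, on windows of length $L'$. There are $k=O(\log^2T)$ arms.

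Choose among the arms with Exp3. For gains in $[0,1]$, even adaptively chosen ones, its expected gain is within $\sqrt{2nk\ln k}$ of that of any fixed arm [BC12, Theorem 3.1]. Here an arm's gain is the reward it would collect from the current history, divided by $\ell$. The cost of choosing is therefore $T^{4/5}\mathrm{polylog}(T)$.

We may assume $B\le T$ and $(AO)^L\le T$, since otherwise the claim is trivial. Some arm $(L,B')$ then has $B'\ge B$ and $B'+L\le2(B+L)$. The hypotheses of Theorem 3.1 persist from every feasible starting history $x$, with $Z\le2(AO)^L$. So this arm has the regret given by Theorem 3.1 relative to $V_\ell(x)$.

Moreover, $V_\ell(x)\ge\sup_{x'}V_\ell(x')-B$ and $V_T(\emptyset)\le n\sup_{x'}V_\ell(x')+\ell$. Summing over segments and using $n\ell^{2/3}\le T^{4/5}$ proves the bound. ∎

*Proof of Corollary 3.3.* Run `CrossCheck` with $B=2H$ for $K$ episodes. For polynomially large $K$, the regret is at most $(105H^2\epsilon+\alpha/4)K$.

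The agent's memory at the start of an episode defines an efficiently executable policy for that episode. Select the policy of a uniformly random episode. By Markov's inequality, it is $(210H^2\epsilon+\alpha/2)$-suboptimal with probability at least $1/2$.

Repeat this $\lceil\log_2(2/\beta)\rceil$ times. Using fresh episodes and Hoeffding's inequality, estimate all the resulting values to within $\alpha/4$, with total failure probability $\beta/2$. Return the policy with the best estimate. ∎

*Proof of Corollary 3.4.* Appending a reward bit to the observations preserves observability. Put $\epsilon_0=\alpha/H^2$ and $L=\min(H,\lceil L_0\rceil)$. Let the agent state consist of the step number and the last $L$ pairs of the current episode, or all of them if there are fewer.

Let $M$ predict using the Bayes filter of the unperturbed POMDP. If the window is full, the filter starts from the uniform prior. Otherwise it starts from the initial distribution. On windows of probability zero, define $M$ arbitrarily.

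We verify Assumption 1.1. If a new episode begins between the given history and the predicted step, condition on the history at the start of the predicted step's episode. In either case, at most $L+1$ steps remain, including the predicted one. Let $Q$ be the law of their actions and observations. Let $Q^\circ$ be the corresponding law in the unperturbed POMDP, started from the same conditional distribution of the hidden state. By coupling, $\mathrm{TV}(Q,Q^\circ)\le(L+1)\nu$.

Let $\Pi$ be the Markov kernel that resamples the last observation from $M$. The expected prediction error equals $\mathrm{TV}(Q,\Pi Q)$, and
$$\mathrm{TV}(Q,\Pi Q)\le\mathrm{TV}(Q^\circ,\Pi Q^\circ)+2(L+1)\nu .$$
The first term on the right is zero if the window is not full. Otherwise it is at most $\epsilon_0$, by Theorem 2.1 and data processing. Now apply Corollary 3.3 with $\epsilon=\epsilon_0+2(L+1)\nu$. ∎

## 11 The cost of slow recovery

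*Proof of Theorem 3.5.* The environments are indexed by a key $\theta\in\mathcal A^{[d]\times[n]}$. An episode passes through $d$ corridors. An action at position $i$ of corridor $j$ is *correct* if it equals $\theta_{j,i}$.

Whatever the action, the agent observes EXIT with probability $1/(n-i+1)$ and enters the next corridor. Otherwise it observes STAY and advances one position. The $d$ exit positions are thus independent and uniform on $[n]$. After the last corridor, the agent observes STAY until step $H$. At that step it observes either STAY or WIN. WIN has reward 1, and everything else has reward 0.

The agent state records the step number and the position and action at each exit so far. Hence $Z\le2H(nA)^d$. In the model $M_\theta$, the agent wins if all $d$ exit actions were correct. In the environment $P_\theta$, it must also have played more than $k=dn/6$ correct actions in total.

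*Recovery.* Since $L=H$, it suffices to bound the error under a deterministic policy run from the start of an episode. The two kernels differ only at step $H$, and only if all exit actions were correct while at most $k$ actions were correct in total.

On that event, let $k_j\ge1$ count the correct actions in corridor $j$. The tuple $(k_1,\dots,k_d)$ determines the exit positions. Indeed, given the earlier exits, exit $j$ occurs at the policy's $k_j$-th correct action in that corridor. There are $\binom kd$ positive tuples with sum at most $k$. The event therefore has probability at most
$$\binom kd n^{-d}\le(\mathrm e/6)^d\le2^{-d}.$$
The same bound shows that always playing correctly has value at least $1/2$ in $P_\theta$.

*Hardness.* Draw $\theta$ uniformly, and run the agent in the environment with the same corridors that never shows WIN. Its actions there are independent of $\theta$. A given episode contains more than $k$ correct actions with probability at most
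$$\binom{dn}kA^{-k}\le(17/A)^k.$$
Until such an episode occurs, this run can be coupled exactly with the run in $P_\theta$. So with probability at least $3/4$, the agent earns nothing in $K$ episodes. Its regret, averaged over $\theta$, is at least $K/2-K/4$. ∎

## 12 Additional related work

**Approximate agent states.** Regret bounds with no factor of $Z$ on the approximation error are known when that error is bounded uniformly over histories [OMR14, DVZ22]. Approximate information states [SSSM22] are also defined by uniform bounds. The aggregation guarantee of [AHKS20] averages over agent states, but takes the worst case within each one. Li and Yang [LY23] allow errors that are small on average, at the price of a factor that grows with the dimension.

**Learning with finite windows.** Kara and Yüksel [KY23] prove asymptotic convergence of Q-learning on windows under ergodicity conditions. Jordan and Kamgarpour [JK26] obtain finite-sample bounds when all transition and observation probabilities are bounded below. Efroni et al. [EJKM22] handle exploration when a window determines the latent state exactly, and they also use short bursts of random actions. The closest earlier work is [GMR22b], which supplied both the question and the main example.

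**Techniques.** The fit (2) is a minimum-distance estimate in the spirit of Yatracos [Yat85]. Doubling schedules and optimism follow [JOA10]. Planning under a span constraint follows [BT09, FPLO18]. To our knowledge, the new ingredients are the per-state constraints on the second block, the disagreement bonus, and the repaired potential of Lemma 8.1.

**Remaining questions.** We do not know whether $T^{2/3}$ can be improved to $\sqrt T$ while keeping the coefficient of $\epsilon$ free of $Z$. We also do not know whether $B+L$ can be replaced by $B+1$.
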